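# A short proof of finite-horizon optimality for denumerable continuous-time Markov decision processes under drift conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Guo, Huang and Huang (2015) on finite-horizon continuous-time Markov decision processes. The states are denumerable, the policies are randomized and history-dependent, and the transition and reward rates may be unbounded, subject to growth bounds in terms of two drift functions. One integration by parts over a sojourn yields nonexplosion, a moment bound and the Itô–Dynkin formula. The same integration by parts bounds an increasing sequence whose limit solves the optimality equation. It follows that the value function is the only solution in the weighted class of the original theorem, and that ε-optimal Markov policies exist for every ε > 0. The original compactness and continuity conditions are needed only to obtain an optimal Markov policy. An example shows that the second drift function cannot simply be omitted.

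## 1. Introduction

Continuous-time Markov decision processes (CTMDPs) that model queues or populations usually have transition and reward rates that grow with the state. On a finite horizon, one wants to know whether the optimality equation still determines the value function, and whether some Markov policy is optimal among all history-dependent ones.

For bounded transition rates, these questions were studied by Miller [11], Pliska [13], Yushkevich [18], and Ghosh and Saha [4]. Van Dijk [15] and Wei and Chen [16] treated unbounded rates within Markov policies. Guo, Huang and Huang [8, Theorem 4.1] answered both questions, under drift, compactness and continuity conditions, for models in which:

1. the states are denumerable and the actions form a Borel space;
2. the transition rates may be time-dependent and unbounded;
3. the rewards may be unbounded in both directions;
4. the policies may be randomized and history-dependent.

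Their proof takes nonexplosion, a moment bound and a forward Kolmogorov equation from Guo and Piunovskiy [9], and deduces an Itô–Dynkin formula. It solves the optimality equation for bounded rates by contraction. It then truncates the general model, bounds the truncated solutions probabilistically, extracts a limit by the Ascoli theorem, and identifies that limit through subsequences of maximizing actions.

The closest alternative is due to Wei and Chen [17], for homogeneous models with three drift inequalities. They take existence from [16], and verify optimality through dual predictable projections, a conditional forward equation and a monotone class argument. For the risk-sensitive criterion, Guo, Liu and Zhang [5] replace the forward equation by a compensator calculation. They still quote nonexplosion and the moment bound, and they keep the truncation and the Ascoli theorem. Guo and Zhang [6] treat that criterion, with nonnegative costs, by reduction to a discrete-time model with relaxed controls.

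Here we prove the whole of [8, Theorem 4.1] without any of these tools. Beyond the construction of the process and basic integration theory, we quote only a general measurable selection theorem.

First, we integrate by parts over a single sojourn (Lemma 3.1). Summing over sojourns gives the Itô–Dynkin formula up to the $n$th jump. Its remainder is at most a constant times
$$\mathbb E[\omega(X_n)1_{\{T_n\le T\}}],$$
where $T_n$ and $X_n$ are the time and destination of that jump and $\omega\ge1$ is the first drift function. The key observation is that these quantities are summable in $n$. This removes the remainder and excludes explosion at the same time (Theorem 3.1).

Second, we solve the optimality equation directly in the unbounded model, by an increasing iteration (Proposition 4.1). An increasing limit commutes with a supremum over actions, so neither compactness nor continuity is involved.

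Third, one identity gives uniqueness, identifies the value function and produces the required policies (Theorem 4.1). Only the exact attainment of the supremum uses compactness and continuity.

Finally, an example shows that without the second drift function the remainder can persist and the theorem can fail.

The individual devices have precedents. Successive approximations with a state-dependent exponential factor go back to Feller [3] and are standard for discounted CTMDPs [7], [12]. As far as we recall, they also underlie the existence result in [16], and we claim no novelty for this device. Induction over jumps is used for the moment bound in [9], and summability over jumps appears in Davis's description of the extended generator [2]. Lemma 4.1 is the usual argument of [10, Lemma 8.3.7]. Our contribution is the arrangement, in which one sojourn calculation supplies all the probability theory and the model is never approximated.

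Section 2 sets up the problem, and Section 3 contains the probabilistic part of the proof. The theorem is proved in Section 4, and the example is in Section 5.

## 2. The optimal control problems

**Notation.** We fix a horizon $T>0$ and put $I:=[0,T]$. The indicator of a set $E$ is $1_E$, and $\delta_{ij}$ is the Kronecker delta. The abbreviation "a.e." refers to Lebesgue measure.

The model is that of [8]. Its data are:

(i) a denumerable state space $S$ and a Borel action space $A$;

(ii) nonempty Borel sets $A(t,i)\subset A$ of admissible actions, with graph $K:=\{(t,i,a):t\ge0,\ i\in S,\ a\in A(t,i)\}$;

(iii) a real Borel reward rate $r$ on $K$ and a real terminal reward $g(T,i)$;

(iv) transition rates $q(j\mid t,i,a)$, Borel on $K$ and nonnegative for $j\ne i$, such that
$$\sum_{j\in S}q(j\mid t,i,a)=0,\qquad q^*(i):=\sup_{t\ge0,\ a\in A(t,i)}|q(i\mid t,i,a)|<\infty. \tag{2.1}$$

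The set $K$ is taken to be Borel, or merely analytic. This is implicit in [8], where the selection theorem quoted below is also applied to $K$. For a function $F$ on $K$ and a probability measure $\mu$ on $A(t,i)$, we write $F(t,i,\mu):=\int F(t,i,a)\,\mu(da)$.

A trajectory consists of an initial time $T_0$, jump times $T_1,T_2,\dots$, and states $X_0,X_1,\dots$. Put $h_n:=(T_0,X_0,\dots,T_n,X_n)$ and $T_\infty:=\lim_nT_n$. The state process is $x_s:=X_n$ for $T_n\le s<T_{n+1}$. From $T_\infty$ onward it stays in a cemetery state and earns nothing.

**Definition 2.1.** A *policy* $\pi$ is a sequence of universally measurable stochastic kernels $\pi^n_s=\pi^n(da\mid h_n,s)$, $s>T_n$, concentrated on $A(s,X_n)$. We write $\pi_s:=\pi^n_s$ for $T_n<s<T_{n+1}$. A policy is *randomized Markov* if $\pi^n_s$ depends only on $(s,X_n)$. It is *deterministic Markov* if $\pi^n_s$ is the point mass at $f(s,X_n)$ for a universally measurable function $f$. The three classes are denoted by $\Pi\supset\Pi^r_m\supset\Pi^d_m$.

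This is the representation [8, (2.4)] of a predictable policy, written with jump times instead of sojourn times.

Given $\pi\in\Pi$ and $(t,i)\in I\times S$, the Ionescu Tulcea construction defines a law $\mathbb P^\pi_{t,i}$ as follows. Start with $T_0=t$ and $X_0=i$. Given $h_n$ with $T_n<\infty$ and $X_n=k$, require, for $s>T_n$ and $j\neq k$,
$$
\begin{aligned}
\mathbb P^\pi_{t,i}(T_{n+1}>s\mid h_n)&=G_n(s):=\exp\Big(\int_{T_n}^s q(k\mid v,k,\pi^n_v)\,dv\Big),\\
\mathbb P^\pi_{t,i}(T_{n+1}\in ds,\ X_{n+1}=j\mid h_n)&=G_n(s)\,q(j\mid s,k,\pi^n_s)\,ds.
\end{aligned}\tag{2.2}
$$
If a jump time is infinite, so are all later ones.

For $t=0$ this is the law defined in [8, (2.7)]. For a Markov policy it is also the law of the future given $x_t=i$, which is what [8] uses when $t>0$. Indeed, the rates then depend only on the current time and state, and $G_n(s)/G_n(t)$ is the survival function of a sojourn begun at time $t$.

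The expected reward of $\pi$ is
$$V_\pi(t,i):=\mathbb E^\pi_{t,i}\Big[\int_t^T r(s,x_s,\pi_s)\,ds+g(T,x_T)\Big].$$
Under the assumptions below it is finite, by Theorem 3.1(i). Following [8], the *value function* is
$$V^*(0,i):=\sup_{\pi\in\Pi}V_\pi(0,i),\qquad V^*(t,i):=\sup_{\pi\in\Pi^r_m}V_\pi(t,i)\quad(0<t\le T).$$

**Definition 2.2.** Let $\varepsilon\ge0$. We call $\pi$ *$\varepsilon$-optimal* when $V_\pi(0,\cdot)\ge V^*(0,\cdot)-\varepsilon$ on $S$, and *optimal* when this holds with $\varepsilon=0$.

## 3. Preliminaries

We begin with the growth conditions of [8], keeping their numbering.

**Assumption 3.1.** For some function $\omega\ge1$ on $S$ and constants $c>0$, $b\ge0$, $M_1>0$:

(i) $\sum_j\omega(j)q(j\mid t,i,a)\le c\,\omega(i)+b$ on $K$;

(ii) there are sets $S_m\uparrow S$, on each of which $q^*$ is bounded, with $\inf_{j\notin S_m}\omega(j)\to\infty$;

(iii) $|r(t,i,a)|$ and $|g(T,i)|$ are at most $M_1\omega(i)$ whenever $(t,i,a)\in K$ and $t\in I$.

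**Assumption 3.2.** For some second function $\omega'\ge1$ on $S$ and constants $c'>0$, $b'\ge0$, $M_2>0$,
$$q^*(i)\omega(i)\le M_2\,\omega'(i),\qquad \sum_j\omega'(j)q(j\mid t,i,a)\le c'\omega'(i)+b'\quad\text{on }K.$$

**Remark 3.1.** Assumption 3.1(ii) is listed only for comparison with [8]. No proof below relies on it.

Put
$$w:=\omega+\omega',\qquad \kappa:=c+b+c'+b',\qquad M:=\kappa+2M_2.$$
Only the diagonal rate can be negative. Hence, for both $v=\omega$ and $v=w$,
$$\sum_jv(j)q(j\mid t,i,a)\le\kappa v(i),\qquad \sum_jv(j)|q(j\mid t,i,a)|\le(\kappa+2q^*(i))v(i). \tag{3.1}$$
In particular, by Assumption 3.2,
$$\sum_j\omega(j)|q(j\mid t,i,a)|\le Mw(i). \tag{3.2}$$

A function $u$ on $I\times S$ is *$v$-bounded* if $\|u\|_v:=\sup_{t,i}|u(t,i)|/v(i)<\infty$. When each $u(\cdot,i)$ is absolutely continuous, $u'$ denotes the time derivative, set to $0$ where it does not exist. Both $u$ and $u'$ are then Borel. If such a function is $w$-bounded, we put
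$$Lu(t,i,a):=u'(t,i)+\sum_ju(t,j)q(j\mid t,i,a).$$

The class $C^{1,0}_{\omega,\omega'}(I\times S)$ of [8] consists of the $\omega$-bounded functions $u$ that are absolutely continuous in $t$ and satisfy $|u'(t,i)|\le Cw(i)$ for some constant $C$, all $i$, and a.e. $t$.

Both halves of the proof use the following integration by parts. Let $y$ be absolutely continuous on $[t,T]$, let $\lambda$ be bounded and Lebesgue measurable, and put $G(s):=\exp(-\int_t^s\lambda(v)\,dv)$. Integrating $(Gy)'$ gives
$$y(t)=G(T)y(T)+\int_t^TG(s)\,[\lambda(s)y(s)-y'(s)]\,ds. \tag{3.3}$$

In the next two results, $\pi\in\Pi$ and $(t,i)\in I\times S$ are arbitrary. We write $\mathbb P:=\mathbb P^\pi_{t,i}$, $\mathbb E:=\mathbb E^\pi_{t,i}$ and $\tau_n:=\min\{T_n,T\}$. Conditional expectations given $h_n$ mean integrals against the law (2.2), so they presuppose no unconditional integrability.

**Lemma 3.1.** *Let Assumptions 3.1(i) and 3.2 hold, and let $n\ge0$.*

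(i) *If $u$ is $w$-bounded and absolutely continuous in time, then*
$$\mathbb E[u(\tau_{n+1},x_{\tau_{n+1}})\mid h_n]=u(\tau_n,x_{\tau_n})+\mathbb E\Big[\int_{\tau_n}^{\tau_{n+1}}Lu(s,x_s,\pi_s)\,ds\ \Big|\ h_n\Big].$$

(ii) *We have*
$$\mathbb E[\omega(X_{n+1})1_{\{T_{n+1}\le T\}}\mid h_n]\le M\,\mathbb E\Big[\int_{\tau_n}^{\tau_{n+1}}w(x_s)\,ds\ \Big|\ h_n\Big].$$

*Proof.* Both claims are trivial when $T_n\ge T$. Fix $h_n$ with $T_n<T$, and write $k:=X_n$ and $q_s(j):=q(j\mid s,k,\pi^n_s)$. Since $k$ is fixed, the sums and integrals below converge absolutely, by (3.1) and the integrability of $u'(\cdot,k)$.

For any integrable function $F$ on $[T_n,T]$, Fubini's theorem gives
$$\mathbb E\Big[\int_{\tau_n}^{\tau_{n+1}}F(s)\,ds\ \Big|\ h_n\Big]=\int_{T_n}^TG_n(s)F(s)\,ds. \tag{3.4}$$

Apply (2.2), and then (3.3) on $[T_n,T]$ with $y=u(\cdot,k)$ and $\lambda(s)=-q_s(k)$. We obtain
$$
\begin{aligned}
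\mathbb E[u(\tau_{n+1},x_{\tau_{n+1}})\mid h_n]
&=G_n(T)u(T,k)+\int_{T_n}^TG_n(s)\sum_{j\ne k}u(s,j)q_s(j)\,ds\\
&=u(T_n,k)+\int_{T_n}^TG_n(s)\,Lu(s,k,\pi^n_s)\,ds.
\end{aligned}
$$
By (3.4), this is (i).

By (2.2) and (3.2), the left side of (ii) is
$$\int_{T_n}^TG_n(s)\sum_{j\ne k}\omega(j)q_s(j)\,ds\le M\int_{T_n}^TG_n(s)w(k)\,ds.$$
Another use of (3.4) gives (ii). ∎

**Theorem 3.1.** *Let Assumptions 3.1(i) and 3.2 hold, and put $U(s,k):=e^{(\kappa+1)(T-s)}w(k)$.*

(i) *We have $\mathbb P(T_\infty>T)=1$ and*
$$\mathbb E\Big[w(x_T)+\int_t^Tw(x_s)\,ds\Big]\le U(t,i).$$

(ii) *(Itô–Dynkin formula.) Every $u\in C^{1,0}_{\omega,\omega'}(I\times S)$ satisfies*
$$\mathbb E\,u(T,x_T)=u(t,i)+\mathbb E\int_t^TLu(s,x_s,\pi_s)\,ds.$$

*Proof of Theorem 3.1(i).* By (3.1), $LU\le-(\kappa+1)U+\kappa U\le-w$. Lemma 3.1(i) therefore gives
$$\mathbb E\Big[U(\tau_{n+1},x_{\tau_{n+1}})+\int_{\tau_n}^{\tau_{n+1}}w(x_s)\,ds\ \Big|\ h_n\Big]\le U(\tau_n,x_{\tau_n}).$$
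All terms are nonnegative, so we may take expectations and iterate. Since $U\ge w$, this yields
$$\mathbb E\Big[w(x_{\tau_n})+\int_t^{\tau_n}w(x_s)\,ds\Big]\le U(t,i)\qquad(n\ge0). \tag{3.5}$$

Now take expectations in Lemma 3.1(ii) and sum over $n$. By (3.5),
$$\sum_{n\ge1}\mathbb E[\omega(X_n)1_{\{T_n\le T\}}]\le M\,U(t,i)<\infty. \tag{3.6}$$
As $\omega\ge1$, it follows that $\mathbb P(T_\infty\le T)\le\mathbb P(T_n\le T)\to0$. Thus, almost surely, $T_n>T$ for all large $n$. Fatou's lemma applied to (3.5) gives the stated bound. ∎

*Proof of Theorem 3.1(ii).* By (3.2), there is a constant $C$ such that $|u|\le C\omega$ everywhere and $|Lu|\le Cw$ outside a null set of times. By (3.5), the terms in Lemma 3.1(i) are then integrable. Taking expectations and summing over the first $n$ sojourns gives
$$\mathbb E[u(T,x_T)1_{\{T_n>T\}}]+\mathbb E[u(T_n,X_n)1_{\{T_n\le T\}}]=u(t,i)+\mathbb E\int_t^{\tau_n}Lu(s,x_s,\pi_s)\,ds.$$
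Let $n\to\infty$. The second term on the left tends to $0$ by (3.6). The other two expectations converge to those in the statement, by part (i) and dominated convergence. ∎

We close the section with the one result that we quote. It is contained in [1, Propositions 7.47 and 7.50], after a change of sign.

**Lemma 3.2** (Measurable selection). *Let $X$ and $Y$ be Borel spaces, and let $D\subset X\times Y$ be analytic with every section $D_x$ nonempty. Let $F:D\to\mathbb R$ be Borel, and suppose that $F^*(x):=\sup_{y\in D_x}F(x,y)$ is finite for all $x$.*

(i) *The function $F^*$ is universally measurable.*

(ii) *For each $\eta>0$ there is a universally measurable $f:X\to Y$ with $f(x)\in D_x$ and $F(x,f(x))\ge F^*(x)-\eta$ for all $x$, and with $F(x,f(x))=F^*(x)$ wherever the supremum is attained.*

## 4. The existence of optimal Markov policies

We first construct a solution of the optimality equation, and then show that every solution is the value function.

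For an $\omega$-bounded Borel function $u$ on $I\times S$, put
$$Hu(t,i,a):=r(t,i,a)+\sum_ju(t,j)q(j\mid t,i,a),\qquad H^*u(t,i):=\sup_{a\in A(t,i)}Hu(t,i,a).$$
The function $Hu$ is Borel. Assumption 3.1(iii) and (3.2) give
$$|Hu(t,i,a)|\le(M_1+M\|u\|_\omega)\,w(i). \tag{4.1}$$
Lemma 3.2 therefore applies with $D=K$ and $F=Hu$, extended by $0$ for $t>T$. Thus $H^*u$ is universally measurable, and the selectors in Lemma 3.2(ii) belong to $\Pi^d_m$.

The *optimality equation* requires that, for each $i\in S$,
$$\varphi'(t,i)+H^*\varphi(t,i)=0\quad\text{for a.e. }t\in I,\qquad \varphi(T,i)=g(T,i). \tag{4.2}$$

**Proposition 4.1.** *If Assumptions 3.1(i), 3.1(iii) and 3.2 hold, then (4.2) has a solution in $C^{1,0}_{\omega,\omega'}(I\times S)$.*

*Proof.* Let $W(t,i):=M_1e^{(\kappa+1)(T-t)}\omega(i)$. For Borel $u$ with $|u|\le W$, define
$$
\begin{aligned}
Bu(s,i)&:=H^*u(s,i)+q^*(i)u(s,i)\\
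&\phantom{:}=\sup_{a\in A(s,i)}\Big\{r(s,i,a)+\sum_ju(s,j)\big[q(j\mid s,i,a)+q^*(i)\delta_{ij}\big]\Big\}
\end{aligned}\tag{4.3}
$$
and
$$\Gamma u(t,i):=e^{-q^*(i)(T-t)}g(T,i)+\int_t^Te^{-q^*(i)(s-t)}Bu(s,i)\,ds.$$

The coefficients in square brackets in (4.3) are nonnegative. Hence $B$ and $\Gamma$ preserve order and, by (3.1),
$$|Bu|\le M_1\omega+(\kappa+q^*)W\le(1+\kappa+q^*)W=q^*W-W'.$$
We also have $|g(T,i)|\le W(T,i)$. Formula (3.3), with $y=W(\cdot,i)$ and $\lambda\equiv q^*(i)$, now gives $|\Gamma u|\le W$. Moreover, $\Gamma u$ is absolutely continuous in $t$, and hence Borel.

Set $u_0:=-W$ and $u_{n+1}:=\Gamma u_n$. Then $u_0\le u_1$, so $u_n$ increases to a Borel function $\varphi$ with $|\varphi|\le W$.

For each action, the expression in braces in (4.3) for $u_n$ increases to the one for $\varphi$, by dominated convergence. Since suprema over $n$ and over $a$ commute, $Bu_n\uparrow B\varphi$. Dominated convergence in the time integral then gives $\varphi=\Gamma\varphi$.

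Consequently $\varphi$ is absolutely continuous in $t$, satisfies $\varphi(T,i)=g(T,i)$, and obeys
$$\varphi'=q^*\varphi-B\varphi=-H^*\varphi\quad\text{a.e.}$$
By (4.1), $\varphi\in C^{1,0}_{\omega,\omega'}(I\times S)$. ∎

The remaining condition of [8] serves only to make the supremum in (4.2) a maximum.

**Assumption 4.1.** For every $(t,i)\in I\times S$:

(i) the set $A(t,i)$ is compact;

(ii) each $q(j\mid t,i,\cdot)$ is continuous on $A(t,i)$;

(iii) both $r(t,i,\cdot)$ and $\sum_j\omega(j)q(j\mid t,i,\cdot)$ are upper semicontinuous on $A(t,i)$.

**Lemma 4.1.** *Let Assumptions 3.1(i) and 4.1 hold. For every $\omega$-bounded Borel $u$ and every $(t,i)\in I\times S$, the function $Hu(t,i,\cdot)$ attains its supremum.*

*Proof.* Put $z(j):=\|u\|_\omega\,\omega(j)-u(t,j)\ge0$. Then
$$Hu(t,i,a)=r(t,i,a)+\|u\|_\omega\sum_j\omega(j)q(j\mid t,i,a)-z(i)q(i\mid t,i,a)-\sum_{j\ne i}z(j)q(j\mid t,i,a).$$
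The last series has nonnegative continuous terms, so it is lower semicontinuous in $a$. Hence $Hu(t,i,\cdot)$ is upper semicontinuous on a compact set. ∎

We can now prove the main theorem. Parts (i)–(iii) contain [8, Theorem 4.1].

**Theorem 4.1.** *Let Assumptions 3.1(i), 3.1(iii) and 3.2 hold.*

(i) *Equation (4.2) has exactly one solution $\varphi$ in $C^{1,0}_{\omega,\omega'}(I\times S)$.*

(ii) *For all $(t,i)\in I\times S$,*
$$\varphi(t,i)=V^*(t,i)=\sup_{\pi\in\Pi}V_\pi(t,i).$$

(iii) *If Assumption 4.1 also holds, then some $f^*\in\Pi^d_m$ satisfies*
$$\varphi'(t,i)+r(t,i,f^*(t,i))+\sum_j\varphi(t,j)q(j\mid t,i,f^*(t,i))=0$$
*at every $(t,i)$ where the differential equation in (4.2) holds. This policy is optimal, and $V_{f^*}=V^*$ on $I\times S$.*

(iv) *Without Assumption 4.1, for each $\varepsilon>0$ some $f\in\Pi^d_m$ satisfies $V_f\ge V^*-\varepsilon$ on $I\times S$.*

*Proof of Theorem 4.1(i), (ii) and (iv).* Let $\varphi$ be any solution of (4.2) in $C^{1,0}_{\omega,\omega'}(I\times S)$. One exists by Proposition 4.1. Since $S$ is denumerable, $\varphi'=-H^*\varphi$ holds for all states outside a single null set of times.

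Apply Theorem 3.1(ii) to $\varphi$ and add the expected running reward to both sides. For every $\pi\in\Pi$ and $(t,i)\in I\times S$, we get
$$\varphi(t,i)-V_\pi(t,i)=\mathbb E^\pi_{t,i}\int_t^T\big[H^*\varphi(s,x_s)-H\varphi(s,x_s,\pi_s)\big]\,ds. \tag{4.4}$$
The integrand is nonnegative, so $V_\pi\le\varphi$ for every policy.

Given $\varepsilon>0$, let $f\in\Pi^d_m$ be the selector of Lemma 3.2(ii) for $F=H\varphi$ and $\eta=\varepsilon/T$. Under $f$, the integrand in (4.4) is at most $\varepsilon/T$, so $V_f\ge\varphi-\varepsilon$.

Thus $\varphi$ is the supremum of $V_\pi$ over each of the classes $\Pi^d_m$, $\Pi^r_m$ and $\Pi$. This proves (ii) and (iv). It also proves uniqueness, because $\varphi$ was an arbitrary solution. ∎

*Proof of Theorem 4.1(iii).* By Lemma 4.1, the supremum defining $H^*\varphi$ is attained at every point. The selector of Lemma 3.2(ii), now called $f^*$, therefore satisfies $H\varphi(t,i,f^*(t,i))=H^*\varphi(t,i)$ on $I\times S$. Together with (4.2), this is the stated equation. Under $f^*$ the integrand in (4.4) vanishes, so $V_{f^*}=\varphi=V^*$. ∎

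**Remark 4.1.** In [8], parts (i) and (ii) are proved for unbounded rates under Assumption 4.1, which is used there to pass to the limit in the truncated equations. Here they do not need it. If the rates are bounded, Assumption 3.1(i) implies Assumption 3.2 with $\omega'=\omega$. Hence parts (i), (ii) and (iv) also contain [8, Proposition 4.1], and the bounded case needs no separate treatment.

## 5. An example

The role of Assumption 3.2 in identifying the value function is to supply the estimate (3.6). The following model satisfies all the other assumptions, yet the estimate and the theorem both fail. The mechanism is the known link between failure of Dynkin's formula and explosion of a transformed chain; see [14], [19].

**Example 5.1.** (Births with catastrophes.) Let $S=\{0,1,2,\dots\}$. There is a single action, and the rates do not depend on time, so we omit both arguments. State $0$ is absorbing. For $i\ge1$, the nonzero rates are
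$$q(i+1\mid i)=q(0\mid i)=2^i,\qquad q(i\mid i)=-2^{i+1}.$$
Take $r\equiv0$ and $g(T,i):=2^i1_{\{i\ge1\}}$.

**Proposition 5.1.** *Example 5.1 has the following properties.*

(i) *Assumptions 3.1 and 4.1 hold with $\omega(i)=2^i$. The function $\psi(t,i):=g(T,i)$ is an $\omega$-bounded solution of (4.2) with $\psi'\equiv0$.*

(ii) *For $t<T$ and all $i\in S$, we have $V^*(t,i)\le1/(T-t)$. In particular, $\psi\ne V^*$.*

*Proof of Proposition 5.1(i).* For $i\ge1$, direct calculation gives
$$\sum_j\omega(j)q(j\mid i)=\omega(i),\qquad\sum_jg(T,j)q(j\mid i)=0.$$
Both sums vanish for $i=0$. So $\psi$ solves (4.2), and Assumption 3.1 holds with $c=M_1=1$, $b=0$ and $S_m=\{0,\dots,m\}$. Assumption 4.1 is trivial for a single action. ∎

*Proof of Proposition 5.1(ii).* Clearly $V^*(t,0)=0$. Let $i\ge1$. Each jump from a positive state goes up with probability $1/2$, independently of the holding time.

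Take independent exponential variables with rates $2^{i+1},2^{i+2},\dots$, and let $\sigma_n$ be the sum of the first $n$. Their total $\sigma_\infty$ has mean $2^{-i}$. For $n\ge0$,
$$\mathbb P_{t,i}(x_T=i+n)=2^{-n}\,\mathbb P(\sigma_n\le T-t<\sigma_{n+1}).$$
Multiply by $2^{i+n}$, sum over $n$, and apply Markov's inequality. This gives
$$V^*(t,i)=2^i\,\mathbb P(\sigma_\infty>T-t)\le\frac1{T-t}.$$
Since $\psi(t,\cdot)$ is unbounded, $\psi\ne V^*$. ∎

**Remark 5.1.** The function $\psi$ belongs to $C^{1,0}_{\omega,\omega'}(I\times S)$ for every choice of $\omega'\ge1$. Hence parts (i) and (ii) of Theorem 4.1 cannot both survive the deletion of Assumption 3.2. The remainder in our proof shows where the argument breaks: for $i\ge1$, $t<T$ and every $n$,
$$\mathbb E_{t,i}[\omega(X_n)1_{\{T_n\le T\}}]\ge2^i\,\mathbb P(\sigma_\infty\le T-t)\ge2^i-\frac1{T-t},$$
and the right side is positive for large $i$.
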